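# The Price of Order Independence in Vacillatory Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vacillatory learner, given positive data about a language, eventually moves among at most $b$ grammars, each making at most $a$ mistakes. Case showed that such a learner can be made *partly set-driven*, so that it uses only the set of data seen and the time elapsed. Case and Fulk showed that it can instead be made *order independent*, so that its set of final grammars is the same for every presentation. Case asked whether the two properties can be had together without loss of learning power.

We show that they can exactly when $a=0$, or $b=1$, or $a$ is a finite bound and the number of final grammars is finite but unbounded. For finite bounds we also determine the price of having both. If the bound $b\ge2$ is to be kept, the mistake bound must in general be doubled, and doubling suffices. If a mistake bound $c\ge a$ is prescribed, the number of final grammars needed in the worst case is, for fixed $a$ and $c$,
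$$\Theta\big(b^{\,1+\lfloor\log_2\frac{c+1}{c-a+1}\rfloor}\big).$$
These lower bounds need order independence only on the languages to be learned. When any finite number of mistakes is allowed, some class learnable with two final grammars has no vacillatory learner that is both partly set-driven and order independent in Case's sense. This last loss disappears if order independence is required only on the languages to be learned.

## 1 Introduction

In Gold's model [Gol67] a machine reads a *text*, a listing of the elements of a language, and must converge to a correct grammar. Case [Cas99] studied the criteria $\mathbf{TxtFex}^a_b$, under which the machine may go on moving among up to $b$ grammars, each with up to $a$ mistakes (*anomalies*). Either bound may be $*$, meaning finite but unbounded. He proved that raising either bound increases learning power.

A learner can be insensitive to the order of its data in two quite different ways.

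1. It is *partly set-driven* if each conjecture depends only on the set of data seen and the length of the input.
2. It is *order independent* if its set of final conjectures depends only on the language presented.

For Gold's criterion, the first property costs nothing [SR84, Ful90], nor does the second [BB75], nor do both together [Ful90].

For vacillatory learning, Case and Fulk obtained the second property alone [Cas99, Theorem 6]. Case combined the first with a weak form of the second, in which the final conjectures on different texts lie in a common set of at most $b$ grammars [Cas99, Theorem 4]. The full combination had been claimed in [Cas88]. In [Cas99, Section 5] Case left it open and stated his belief that it is impossible. To our knowledge it has remained open. Other work on partly set-driven learners treats indexed families [LZ96] and behaviorally correct learning [KSS17].

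We answer the question for all $a$ and $b$ (Corollary 1 in Section 3). For exact grammars the full combination is possible, contrary to that belief. With one anomaly and two grammars it is not.

Our main theorem (Theorem 1) measures the loss for finite $a$ and $b$. If the anomaly bound $a$ is to be kept, the worst-case number of final grammars grows like $b^2$ for $a=1,2$, like $b^3$ for $a=3,\dots,6$, and in general like $b^{1+\lfloor\log_2(a+1)\rfloor}$. Allowing more anomalies lowers the exponent in steps. With $2a$ anomalies the original $b$ grammars suffice, and for $b\ge2$ no smaller number of anomalies will do (Theorem 2). Theorem 3 treats $a=*$.

The lower bounds come from a rigidity principle proved in Section 4. Under both insensitivities, deleting one sufficiently large element from a language cannot change the set of final grammars. A learner that must cope with such deletions therefore has to leave part of its anomaly allowance unspent. The upper bound, in Section 5, shows how to leave enough unspent by repairing each grammar with the help of logarithmically many others.

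Apart from [Cas99], the closest earlier work concerns a different requirement, that all final grammars on a text generate the same set. For finite $a$ and $b$, Fulk, Jain and Osherson [FJO94] met it by multiplying $a$ by a factor depending on $b$. Beros [Ber13] showed that it restricts learning when $a=*$. Our example for $a=*$ adapts his class. We also use Case's search for a stable set of grammars, and the padding device that he adapted from Fulk.

## 2 Preliminaries

$\mathbf N$ is the set of natural numbers, $|A|$ is the cardinality of $A$, and $\triangle$ is symmetric difference. We write $A=^aB$ if $|A\triangle B|\le a$, and $A=^*B$ if $A\triangle B$ is finite. "Almost all" means all but finitely many.

$W_p$ is the r.e. set with grammar $p$ in an acceptable numbering [Rog67]. $W_{p,t}$ is its finite part enumerated in $t$ steps, with $W_{p,0}=\emptyset$. The function $\mathrm{pad}$ is computable and one-one, with $W_{\mathrm{pad}(p,n)}=W_p$. Tuples are coded by computable bijections $\langle\cdots\rangle$, and finite objects are identified with their codes.

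A *text* for $L$ is an infinite sequence of numbers and pauses whose *content*, the set of numbers occurring, is $L$. A finite sequence is *in* $L$ if its content is contained in $L$. A *learning function* is a total computable map from finite sequences to grammars. It *converges* on a text $T$ if it has only finitely many different outputs on $T$. In that case $\mathbf F(T)$ denotes the nonempty set of grammars that $\mathbf F$ outputs infinitely often.

**Definition 1 ([Cas99])** $\mathbf F$ *$\mathbf{TxtFex}^a_b$-identifies* an r.e. language $L$ if, on every text $T$ for $L$, it converges, $|\mathbf F(T)|\le b$, and $W_p=^aL$ for all $p\in\mathbf F(T)$. $\mathbf{TxtFex}^a_b$ consists of the classes whose members are all so identified by one learning function.

**Definition 2** $\mathbf F$ is *partly set-driven* if its output depends only on the content $A$ and length $n$ of its input. We then write $\mathbf F(A,n)$. It is *set-driven* if its output depends only on $A$.

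**Definition 3** $\mathbf F$ is *order independent on $L$* if it converges on all texts $T$ for $L$, always with the same $\mathbf F(T)$. We then write $\mathbf F(L)$ for this set.

As in [Cas99, Definition 19], $\mathbf F$ is *$b$-ary order independent* if, whenever it converges on some text for an r.e. language $L$, it is order independent on $L$ and $|\mathbf F(L)|\le b$.

**Definition 4** $\mathbf{Ins}^a_b$ consists of the classes $\mathbf{TxtFex}^a_b$-identified by a partly set-driven, $b$-ary order independent learning function. $\mathbf{LocIns}^a_b$ is defined likewise, except that the learning function need only be order independent on each member of the class.

Thus $\mathbf{Ins}^a_b\subseteq\mathbf{LocIns}^a_b\subseteq\mathbf{TxtFex}^a_b$. Case's question is whether the first and last are equal.

We use four results from [Cas99], numbered throughout as in its preprint version. The first is the locking sequence lemma, which goes back to [BB75].

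**Fact 1 (Lemma 1 there)** *If $L$ is r.e. and, on every text for $L$, almost all outputs of $\mathbf F$ lie in a set $P$, then some $\sigma$ in $L$ satisfies $\mathbf F(\tau)\in P$ for every extension $\tau\supseteq\sigma$ in $L$.*

Call $\langle D,\sigma\rangle$ a *$b$-lock* for $\mathbf F$ on $L$ if $|D|\le b$, $\sigma$ is in $L$, and $\mathbf F(\tau)\in D$ for every $\tau\supseteq\sigma$ in $L$.

**Fact 2 (Lemma 3 there)** *If $L$ is r.e. and $\mathbf F$ converges to at most $b$ grammars on each recursive text for $L$, then $\mathbf F$ has a $b$-lock on $L$.*

**Fact 3 (from Theorems 4 and 5 there)** *Each class in $\mathbf{TxtFex}^a_b$ is so identified by a partly set-driven learning function, which for $b=1$ can be taken 1-ary order independent. For classes of infinite languages, the same holds with "set-driven" in place of "partly set-driven".*

**Fact 4 (Proposition 2 there)** *For $m\in\mathbf N$, $\mathbf{TxtFex}^{m+1}_1\not\subseteq\mathbf{TxtFex}^m_*$.*

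## 3 Results on the Price of Order Independence

The three theorems of this section depend on Sections 4 and 5, so their proofs are deferred to Section 6. For finite $a$ and $b$, our lower bounds are witnessed by
$$\mathcal L^a_b=\{L\mid L\text{ is infinite},\ \min L=\langle e_1,\dots,e_b\rangle,\text{ and }L=^aW_{e_i}\text{ for some }i\}.$$

**Theorem 1** *Let $a\le c$ be natural numbers, and put*
$$k=\Big\lfloor\log_2\frac{c+1}{c-a+1}\Big\rfloor,\qquad K=(2a+2)^k\,2^{6ak(k+1)}.\tag{1}$$

1. *For every finite $b\ge1$, $\mathbf{TxtFex}^a_b\subseteq\mathbf{Ins}^c_{Kb^{k+1}}$. Also, $\mathbf{TxtFex}^a_*=\mathbf{Ins}^a_*$.*
2. *If $k\ge1$, $b\ge k+1$ is finite, and $d\le\lfloor(b+1)/(k+1)\rfloor^{k+1}$, then $\mathcal L^a_b\in\mathbf{TxtFex}^a_b-\mathbf{LocIns}^c_d$.*

With $g=c-a+1$, the number $k$ is characterized by
$$(2^k-1)g\le a<(2^{k+1}-1)g.\tag{2}$$
Hence $k=0$ exactly when $c\ge2a$. In that case $K=1$, and the bound $b$ in part 1 is optimal, since $\mathbf{TxtFex}^0_b\not\subseteq\mathbf{TxtFex}^*_{b-1}$ for $b\ge2$ [Cas99, Theorem 1]. So for all fixed finite $a\le c$, the least sufficient number of final grammars is $\Theta(b^{k+1})$.

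The threshold $2a$ is sharp for every individual $b\ge2$.

**Theorem 2** *Suppose $a,b,c$ are finite and $b\ge2$. Then*
$$\mathbf{TxtFex}^a_b\subseteq\mathbf{Ins}^c_b\iff\mathbf{TxtFex}^a_b\subseteq\mathbf{LocIns}^c_b\iff c\ge2a.$$

With unboundedly many anomalies, the two notions in Definition 4 behave very differently.

**Theorem 3** *Some class of infinite languages lies in $\mathbf{TxtFex}^*_2-\mathbf{Ins}^*_*$. However, $\mathbf{TxtFex}^*_b=\mathbf{LocIns}^*_b$ for every $b$, including $b=*$.*

**Corollary 1** *$\mathbf{Ins}^a_b=\mathbf{TxtFex}^a_b$ if and only if $a=0$, or $b=1$, or $a$ is finite and $b=*$. In exactly the same cases, every class of infinite languages in $\mathbf{TxtFex}^a_b$ is so identified by a set-driven, $b$-ary order independent learning function.*

Proof. The positive cases follow from Fact 3 and Theorem 1, using the set-driven clause of Theorem 4 below for the second assertion. In the remaining cases $a\ne0$ and $b\ge2$. If $a=*$, apply Theorem 3. Otherwise $a$ and $b$ are finite and Theorem 2 applies; its proof uses the witness $\mathcal L^a_b$. Both witnesses consist of infinite languages, and set-driven functions are partly set-driven. □

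## 4 Topological Results

In this section $\mathbf G$ is partly set-driven and all languages are r.e. The computability of $\mathbf G$ plays no role. Define
$$\mathbf G[L,v]=\{\mathbf G(A,n)\mid A\text{ finite},\ L\cap[0,v)\subseteq A\subseteq L,\ n\ge|A|+v\}.$$
These sets are nonempty and decrease as $v$ grows. By considering a text for $M$ that starts with $v$ pauses, we see that, if $\mathbf G$ is order independent on $M$,
$$L\cap[0,v)\subseteq M\subseteq L\ \Longrightarrow\ \mathbf G(M)\subseteq\mathbf G[L,v].\tag{3}$$

**Lemma 1** *If on every text for $L$ almost all outputs of $\mathbf G$ lie in $P$, then $\mathbf G[L,v]\subseteq P$ for all large $v$.*

Proof. Take $\sigma$ from Fact 1, and let $v$ exceed its length and its elements. Every pair $(A,n)$ in the definition of $\mathbf G[L,v]$ is the content and length of an extension of $\sigma$ in $L$. □

The next lemma refines the familiar construction of a text through a sequence of languages [Gol67]. It passes from each language to the next in a single step, leaving the learner no opportunity for a transitional conjecture.

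**Lemma 2** *Let $L_0,L_1,\dots$ be languages, let $v_0<v_1<\cdots$, and put $A_i=L_i\cap[0,v_i)$. Suppose $A_i\subseteq A_{i+1}$ and $|A_{i+1}-L_i|\le1$ for all $i$. Then on some text for $\bigcup_iA_i$ almost all outputs of $\mathbf G$ lie in $\bigcup_i\mathbf G[L_i,v_i]$.*

Proof. Start with the elements of $A_0$ and $v_0$ pauses. Phase $i$ begins with a sequence that has content $A_i$ and at least $v_i$ pauses. Append the elements of $A_{i+1}\cap L_i$ and then $v_{i+1}$ pauses. All outputs meanwhile lie in $\mathbf G[L_i,v_i]$. Now append the element of $A_{i+1}-L_i$, if there is one. The resulting output lies in $\mathbf G[L_{i+1},v_{i+1}]$, and phase $i+1$ can begin. □

**Lemma 3 (Rigidity)** *Suppose $\mathbf G$ is order independent on $L$, and on $L-\{x\}$ for almost all $x\in L$. Then $\mathbf G(L-\{x\})=\mathbf G(L)$ for almost all $x\in L$.*

Proof. Lemma 1 and (3) give $\mathbf G(L-\{x\})\subseteq\mathbf G(L)$ for large $x$. Suppose equality fails infinitely often. Since $\mathbf G(L)$ is finite, some $r\in\mathbf G(L)$ is missing from $\mathbf G(L-\{x\})$ for infinitely many $x\in L$.

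Using Lemma 1, choose such elements $x_i$, and numbers $v_i$, with
$$x_0<v_0\le x_1<v_1\le\cdots\quad\text{and}\quad r\notin\mathbf G[L-\{x_i\},v_i].$$
Lemma 2, with $L_i=L-\{x_i\}$, gives a text for $L$ on which $r$ is output only finitely often. This contradicts $r\in\mathbf G(L)$. □

**Lemma 4** *Let $L$ be infinite and $m,c\in\mathbf N$. Suppose that, for every $S\subseteq L-\{\min L\}$ with $|S|\le m$, $\mathbf G$ is order independent on $L-S$ and $\mathbf{TxtFex}^c_*$-identifies it. Then $|W_r\triangle L|\le c-m$ for every $r\in\mathbf G(L)$.*

Proof. The set $W_r\cap L$ is infinite. Applying Lemma 3 $m$ times gives an $m$-element set $S\subseteq(W_r\cap L)-\{\min L\}$ with $r\in\mathbf G(L-S)$. Hence $|W_r\triangle L|+m=|W_r\triangle(L-S)|\le c$. □

## 5 Constructing Insensitive Learning Functions

**Theorem 4** *Let $a\le c$ be finite, with $k$ and $K$ as in (1). Let $d=Kb^{k+1}$ if $b$ is finite, and $d=*$ if $b=*$. From $a,b,c$ and a learning function $\mathbf F$ one can effectively obtain a learning function $\mathbf G$ such that*

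1. *$\mathbf G$ is partly set-driven and $d$-ary order independent, and*
2. *$\mathbf G$ $\mathbf{TxtFex}^c_d$-identifies every r.e. language on all of whose recursive texts $\mathbf F$ meets the criterion $\mathbf{TxtFex}^a_b$.*

*If clause 2 is restricted to infinite languages, $\mathbf G$ can be made set-driven.*

**Intuitive Discussion.** Case's search supplies a finite set $D$ containing a sufficiently correct grammar. From then on we consult the data only at boundedly many points where members of $D$ appear to disagree. Some of these disagreements are real, and the others eventually vanish. To achieve order independence, we output every grammar that could recur under *any* assignment of data to the vanishing disagreements. A grammar must therefore be accurate enough on the strength of the real disagreements alone. These eventually form an initial segment of the apparent ones, but we do not know where that segment ends.

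The following lemma deals with all initial segments at once. It is the source of the logarithm. Write $|V|_j=|V\cap[0,j)|$.

**Lemma 5** *Let $g\ge1$ and $k\ge0$ be integers, let $E\subseteq\mathbf N$ satisfy $|E|<(2^{k+1}-1)g$, and let $\mathcal R$ be a family of subsets of $E$. Then some union $V$ of at most $k$ members of $\mathcal R$ satisfies $|R|_j-|V|_j<g$ for all $R\in\mathcal R$ and all $j$.*

Proof. We may suppose $\mathcal R\ne\emptyset$. Call $\max_{R,j}(|R|_j-|V|_j)$ the *lag* of $V$.

A lag below $2h$ can be reduced below $h$ by adjoining at most one member. Indeed, if the lag is at least $h$, take the least $j$ at which some $R$ has $|R|_j-|V|_j\ge h$, and adjoin this $R$. At positions before $j$ all differences were already below $h$. From $j$ on they drop by at least $|R-V|_j\ge h$.

Now use induction on $k$. If every member has fewer than $2^kg$ elements, start with $V=\emptyset$ and halve $k$ times. This includes the case $k=0$.

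Otherwise some $C\in\mathcal R$ has at least $2^kg$ elements, so $|E-C|<(2^k-1)g$. The induction hypothesis for the family of sets $R-C$ gives a union $V'$ of at most $k-1$ of them. Then $V=C\cup V'$ is a union of at most $k$ members of $\mathcal R$, and
$$|R|_j-|V|_j\le|R-C|_j-|V'|_j<g.\qquad\square$$

An *approximation* to $L$ is a sequence of finite sets $A_0\subseteq A_1\subseteq\cdots$ with union $L$. The next lemma supplies order independence. All finite sets in it are computed as canonical indices.

**Lemma 6** *Let $R\neq\emptyset$ and $X$ be finite. Let $(X_t)$ be a computable sequence of finite sets with $X\subseteq X_t$ for almost all $t$ and $X_t=X$ for infinitely many $t$. For $Y\subseteq X_t$, let $C_t(Y)\subseteq R$ be computable from $t$ and $Y$. Put*
$$C(L)=\{r\mid(\exists^\infty t)(\exists Y\subseteq X_t)[\,Y\cap X=L\cap X\ \wedge\ r\in C_t(Y)\,]\}.$$
*From $R$ and algorithms for $X_t$ and $C_t$ one can compute a function $H$, with values in $R$, with the following property. For every $L$, the set of values that $H(A_n,n)$ takes infinitely often is the same for all approximations $(A_n)$ to $L$. It equals $C(L)$ if $C(L)\neq\emptyset$.*

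Proof. Let $u^-$ be the largest $u'<u$ with $X_{u'}=X_u$, or $u$ itself if there is none. Each number is $u^-$ for at most two values of $u$, so $u^-\to\infty$. Define
$$B_u(A)=\bigcup\{C_t(Y)\mid u^-\le t\le u,\ Y\subseteq X_t,\ Y\cap X_u=A\cap X_u\}.$$
List $R$ as $r_0,\dots,r_{|R|-1}$, and write $n=u|R|+i$ with $0\le i<|R|$. If $r_i\in B_u(A)$, let $H(A,n)=r_i$. Otherwise let $H(A,n)=\min B_{u'}(A)$ for the largest $u'\le u$ with $B_{u'}(A)\ne\emptyset$. If there is no such $u'$, let $H(A,n)=r_0$.

Fix an approximation to $L$, and consider only $n$ so large that $A_n\cap X=L\cap X$. Since $R$ is finite, $u^-\to\infty$, and $X\subseteq X_u$ for large $u$, there is a $u_0$ such that
$$B_u(A_n)\subseteq C(L)\quad\text{for all }u\ge u_0\text{ and all these }n.\tag{4}$$
When $X_u=X$ we have $B_u(A_n)=B_u(L)$. The intervals $[u^-,u]$ for these $u$ cover almost all numbers. So each $r\in C(L)$ lies in $B_u(L)$ for infinitely many such $u$, and is output infinitely often.

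If $C(L)\ne\emptyset$, it also follows that the index $u'$ eventually exists and is at least $u_0$. By (4), almost all outputs then lie in $C(L)$.

If $C(L)=\emptyset$, then by (4) only the sets $B_u(A_n)$ with $u<u_0$ can be nonempty. They converge to $B_u(L)$. Hence $H(A_n,n)$ converges to a single value determined by $L$. □

Proof of Theorem 4. The main work is to obtain, effectively from a finite nonempty set $D$ of grammars, data $R,X_t,C_t$ for Lemma 6 such that $|R|\le K|D|^{k+1}$ and
$$(\exists p\in D)[W_p=^aL]\ \Longrightarrow\ C(L)\ne\emptyset\ \wedge\ (\forall r\in C(L))[W_r=^cL].\tag{5}$$

*Watching for disagreements.* A *watch of $q\in D$* is a triple $\pi=(q,p,m)$ with $p\in D$ and $0\le m\le2a$. Write $I_t=W_{p,t}\cap W_{q,t}$. The *checkpoints* of $\pi$ are $t_0=0$ and
$$t_{i+1}=\text{the least }t>t_i\text{ with }\big|(W_{p,t_i}\cup W_{q,t_i})-I_t\big|\le m.$$
*Period $i$* consists of the times $t_i\le t<t_{i+1}$. It lasts forever if $t_{i+1}$ does not exist. The *snapshot* $Z^\pi_t$ is empty in period $0$, and in period $i\ge1$ it is
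$$Z^\pi_t=(W_{p,t_{i-1}}\cup W_{q,t_{i-1}})-I_{t_i}.$$
Snapshots are computable and have at most $m$ elements. They have two further properties.

- **(Z1)** Each number belongs to $Z^\pi_t$ for a possibly empty interval of times. If it leaves at time $t$, it is in $W_{q,t}$. In particular, $Z^\pi_t$ converges pointwise to a finite set $Z^\pi$.
- **(Z2)** If $|W_p\triangle W_q|=m$, then $Z^\pi_t=W_p\triangle W_q$ for almost all $t$.

The first holds because both sets in the displayed difference increase with $i$. Under the hypothesis of the second, every checkpoint exists, and late snapshots contain all $m$ real disagreements, leaving no room for anything else.

For a set $S$ of watches, let $Z^S_t$ and $Z^S$ be the corresponding unions over $\pi\in S$.

*Repairing a grammar.* We want to alter $W_q$ on the snapshots. The snapshots may change infinitely often, while only boundedly many grammars are available, and a grammar cannot retract what it has enumerated. The following claim overcomes this.

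**Claim 1** *Let $S$ be a set of at most $k$ watches of $q$. One can effectively find a set of at most $2^{6ak(k+1)}$ grammars, and compute a member $r_{q,S}(t,J)$ of it for each $t$ and $J\subseteq Z^S_t$, so that the following holds. If for infinitely many $t$ there is a $J_t\subseteq Z^S_t$ with $r=r_{q,S}(t,J_t)$ and $J_t\cap Z^S=J$, then*
$$W_r=(W_q\cup Z^S)-J.$$

Proof of Claim 1. Put $V_t=W_{q,t}\cup Z^S_t$. By (Z1), these sets increase to $V=W_q\cup Z^S$. Let $N=2a(k+1)$.

Fix $\pi=(q,p,m)\in S$, with its checkpoints $t_i$ and sets $I_t$. Let $Q_0=\emptyset$, and for each period $i\ge1$ let
$$Q_i=(V_{t_{i-1}}\cup W_{p,t_{i-1}})-I_{t_i}.$$
Then $Z^\pi_{t_i}\subseteq Q_i\subseteq Z^\pi_{t_i}\cup Z^S_{t_{i-1}}$, so $|Q_i|\le N$. Each number belongs to $Q_i$ for an interval of values of $i$. Moreover $Q_1=\emptyset$, and for $i\ge1$,
$$x\in Q_{i+1}-Q_i\ \Longrightarrow\ x\notin V_{t_{i-1}}.\tag{6}$$

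Give $\pi$ its own supply of $3N$ *tokens*. During period $i$ the members of $Q_i$ hold distinct tokens. At the start of period $i+1$, continuing members keep their tokens. Each newcomer receives a token that was held in neither period $i-1$ nor period $i$. At most $2N$ tokens are excluded, so enough are available.

For a token $\theta$, define the r.e. set
$$V^\theta=\bigcup\{V_t-\{x\}\mid x\text{ holds }\theta\text{ at time }t\}.$$
If $x$ holds $\theta$ from some time on, then $V^\theta=V-\{x\}$. Indeed, if $x$ received $\theta$ in period $i+1$, all earlier holders held it before time $t_{i-1}$, so by (6) they did not put $x$ into $V^\theta$. If $\theta$ is held at infinitely many times but has no permanent holder, then every number holds it only finitely often, so $V^\theta=V$.

There are at most $3Nk$ tokens over all $\pi\in S$. For each set $\Theta$ of them, take a grammar for $V\cap\bigcap_{\theta\in\Theta}V^\theta$. Let $r_{q,S}(t,J)$ be the grammar for the set of all tokens held by members of $J$ at time $t$.

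Now assume the hypothesis of the claim, and pass to infinitely many $t$ that give the same $\Theta$. Every token in $\Theta$ is held infinitely often. A permanent holder of such a token lies in $J_t\subseteq Z^S_t$ for infinitely many $t$. It is therefore in $Z^S$, and so in $J$. Conversely, each $x\in J$ lies in some $Z^\pi$ and so permanently holds a token, which must belong to $\Theta$. Hence $W_r=V-J$. □ (Claim 1)

Let $R$ consist of the grammars from Claim 1, for all $q$ and $S$. Each $q$ has $(2a+1)|D|$ watches, hence at most $((2a+2)|D|)^k$ choices of $S$. Thus $|R|\le K|D|^{k+1}$.

*The points at which data are consulted.* Let $\tilde X_t$ be the union of all snapshots at time $t$ together with, for each $p,q\in D$, the $2a+1$ least elements of $W_{p,t}\triangle W_{q,t}$ (all of them if there are fewer). This sequence converges pointwise to a finite set $X$. The set $X$ contains every $Z^\pi$, and the $2a+1$ least elements of each $W_p\triangle W_q$ (again, all of them if there are fewer). Put
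$$X_t=\{x\in\tilde X_t\mid\tilde X_t\text{ and }\tilde X_{t+1}\text{ agree on }[0,x]\}.$$
Then $X_t$ also converges pointwise to $X$, so $X\subseteq X_t$ for large $t$.

Moreover $X_t=X$ infinitely often. This is clear if $\tilde X_t=X$ infinitely often. Otherwise $y_t=\min(\tilde X_t-X)$ is defined for large $t$ and tends to infinity. At each of the infinitely many $t$ with $y_{t+1}>y_t$, we have $X_t\subseteq X$.

*The candidates.* For $Y\subseteq X_t$, define $C_t(Y)$ as follows. Consider each $q\in D$ whose set of apparent mistakes
$$E=(W_{q,t}\cap X_t)\triangle Y$$
has at most $a$ elements. By (2) and Lemma 5 we can find a set $S$ of at most $k$ watches of $q$ such that
$$|E\cap Z^\pi_t|_j-|E\cap Z^S_t|_j\le c-a\quad\text{for all }j\text{ and all watches }\pi\text{ of }q.\tag{7}$$
Take the least such $S$, and put $r_{q,S}\big(t,(Z^S_t\cap X_t)-Y\big)$ into $C_t(Y)$.

**Claim 2** *Implication (5) holds.*

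Proof of Claim 2. Let $p\in D$ and $W_p=^aL$. At every large $t$ with $X_t=X$, the grammar $p$ contributes a member to $C_t(L\cap X)$. Since $R$ is finite, $C(L)\ne\emptyset$.

Let $r\in C(L)$. There are fixed $q$ and $S$ that contribute $r$ at infinitely many times $t$, for sets $Y_t$ with $Y_t\cap X=L\cap X$. Let $E_t$ be the corresponding sets of apparent mistakes, and let $M=W_q\triangle L$. For large such $t$ we have $E_t\cap X=M\cap X$, and the second argument of $r_{q,S}$ meets $Z^S$ in exactly $Z^S-L$. By Claim 1, $W_r$ agrees with $L$ on $Z^S$ and with $W_q$ elsewhere. Thus
$$W_r\triangle L=M-Z^S.\tag{8}$$

Let $\Delta=W_p\triangle W_q$. At each point of $\Delta$ exactly one of $p,q$ is wrong about $L$. If $|\Delta|\ge2a+1$, then $q$ is wrong on at least $a+1$ of the $2a+1$ least points of $\Delta$. These lie in $X$, contradicting $|E_t|\le a$.

So $\pi=(q,p,|\Delta|)$ is a watch, and by (Z2) we have $Z^\pi_t=\Delta\subseteq X$ for large $t$. Fix $j$ above all elements of $X$. For large $t$ we have $X_t\cap[0,j)=X$ and $Z^S_t\cap[0,j)=Z^S$. Hence (7) gives
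$$|M\cap\Delta|-|M\cap Z^S|\le c-a.$$
Outside $\Delta$, each mistake of $q$ is a mistake of $p$, so $|M|\le a+|M\cap\Delta|$. By (8), $|W_r\triangle L|=|M|-|M\cap Z^S|\le c$. □ (Claim 2)

*The learning function.* Let $H_D$ be the function that Lemma 6 gives for these data. We find $D$ by the search in the proof of [Cas99, Theorem 4]. Let $\Lambda(A,n)$ be the least $\langle D,\sigma\rangle$ such that

- $|D|\le b$, $\sigma$ is in $A$, and $\mathbf F(\sigma)\in D$, and
- $\mathbf F(\tau)\in D$ for all $\tau\supseteq\sigma$ in $A$ of length at most $n$.

Such a pair exists, since $\sigma$ may consist of $n$ pauses. Along an approximation to $L$, each $b$-lock on $L$ eventually always passes this test, and each other pair eventually always fails it. So $\Lambda(A_n,n)$ converges to the least $b$-lock on $L$ if there is one, and tends to infinity otherwise. Define
$$\mathbf G(A,n)=\mathrm{pad}\big(H_D(A,n),\langle D,\sigma\rangle\big),\quad\text{where }\langle D,\sigma\rangle=\Lambda(A,n).$$

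If there is no $b$-lock on $L$, then $\mathbf G$ converges on no text for $L$, because pad is one-one. If there is one, Lemma 6 shows that $\mathbf G$ is order independent on $L$, with at most $d$ final grammars. This proves clause 1.

For $L$ as in clause 2, a $b$-lock exists by Fact 2. Let $\langle D,\sigma\rangle$ be the least one. Extending $\sigma$ to a recursive text for $L$ shows that $W_p=^aL$ for some $p\in D$. Now (5) and Lemma 6 give clause 2.

For the set-driven version, output $\mathbf G(A,|A|)$ on content $A$. On a text for an infinite language, the successive distinct contents form an approximation with $|A_n|=n$, so the same arguments apply. On a finite language every set-driven function is order independent, with one final grammar. □ (Theorem 4)

For $a=*$ a different construction gives order independence on the class being learned.

**Theorem 5** *For every $b$, including $b=*$, $\mathbf{TxtFex}^*_b\subseteq\mathbf{LocIns}^*_b$.*

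Proof. Let $\mathbf F$ $\mathbf{TxtFex}^*_b$-identify $\mathcal L$. By Fact 3 we may take $\mathbf F$ partly set-driven. Consider triples $(S,w,q)$ with $S$ a finite set of grammars and $q\in S$. Call such a triple *sound* if the sets $W_p$, for $p\in S$, all agree on $[w,\infty)$. Soundness is $\Pi^0_2$. Hence there is a computable sequence of triples and blanks in which exactly the sound triples occur infinitely often.

Given $(A,n)$, let $D$ be the first component of $\Lambda(A,n)$, defined as above, and put
$$S(A,n,w)=D\cap\{\mathbf F(A',n')\mid A\cap[0,w)\subseteq A'\subseteq A,\ |A'|+w\le n'\le|A|+n\}.$$
If the $n$th term of the sequence is $(S,w,q)$ and $S=S(A,n,w)$, output $q$. Otherwise output $\mathbf F(A,|A|+n)$.

Fix $L\in\mathcal L$, with least $b$-lock $\langle D,\sigma\rangle$. As in the proof of Lemma 1, $\mathbf F[L,w]\subseteq D$ for large $w$. These decreasing sets therefore equal a fixed nonempty $P\subseteq D$ for all $w\ge w_0$, for some $w_0$. By Lemma 1, $W_p=^*L$ for all $p\in P$. Put $S_w=D\cap\mathbf F[L,w]\supseteq P$.

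Take any text for $L$, with successive contents $A_n$. For fixed $w$, $S(A_n,n,w)=S_w$ for large $n$. The outputs are of three kinds.

- The outputs $\mathbf F(A_n,|A_n|+n)$ eventually lie in $P$.
- Terms with $w\ge w_0$ yield only members of $P$ once $A_n\supseteq L\cap[0,w_0)$. They yield each $q\in P$ infinitely often, since $(P,w,q)$ is sound for large $w$.
- For each $w<w_0$, terms with this $w$ eventually yield only members of $S_w$. They yield $q\in S_w$ infinitely often exactly when $(S_w,w,q)$ is sound. In that case $W_q=^*L$, because $P\subseteq S_w$.

So the final grammars form a subset of $D$ that does not depend on the text, and each generates a finite variant of $L$. □

## 6 Proofs Deferred from Section 3

The lower bounds of Theorems 1 and 2 both follow from one construction.

**Proposition 1** *Let $a\le c$ and $d$ be finite, and let $g=c-a+1$. Suppose $\ell\ge1$ and $(2^\ell-1)g\le a$. Let $b=n_1+\dots+n_{\ell+1}$, with each $n_i\ge1$. Then $\mathcal L^a_b\in\mathbf{TxtFex}^a_b$, and*
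$$\mathcal L^a_b\in\mathbf{LocIns}^c_d\ \Longrightarrow\ d\ge1+n_1\cdots n_\ell\,(n_{\ell+1}+1).$$

Proof. To identify $\mathcal L^a_b$, on content $A\ne\emptyset$ and length $n$ decode $\min A=\langle e_1,\dots,e_b\rangle$. Let $\mu_i$ be the largest $x\le n$ with $|W_{e_i,n}\triangle A|_x\le a$, and output an $e_i$ with maximal $\mu_i$. On a text for $L$, the value $\mu_i$ tends to infinity if $W_{e_i}=^aL$ and is bounded otherwise. So $\mathcal L^a_b\in\mathbf{TxtFex}^a_b$.

Now suppose $\mathbf G$ witnesses $\mathcal L^a_b\in\mathbf{LocIns}^c_d$. By the $b$-ary recursion theorem we define programs $e_{i,j}$, for $1\le i\le\ell+1$ and $1\le j\le n_i$, which know the code $h$ of their own tuple. We call $i$ the *level* of $e_{i,j}$. Let $U=[h,\infty)$. Each $e_{i,j}$ will enumerate $U$ except for one *hole* $H_{i,j}$.

The construction keeps a marker $v_0>h$ and, at some stages, a *layout*. A layout consists of markers $v_1,\dots,v_\ell$ and blocks $B_i\subseteq[v_{i-1},v_i)$ for $1\le i\le\ell$. Block $B_i$ is partitioned into $n_i$ holes $H_{i,j}$ of $2^{i-1}g$ points each. The holes of the last level are infinite:
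$$H_{\ell+1,j}=\{x\ge v_\ell\mid x\equiv j\pmod{n_{\ell+1}+1}\},\qquad1\le j\le n_{\ell+1}.$$
A *path* of length $i\le\ell$ is a sequence $\alpha=(\alpha_1,\dots,\alpha_i)$ with $1\le\alpha_u\le n_u$ for each $u$. Put
$$L_\alpha=U-(H_{1,\alpha_1}\cup\dots\cup H_{i,\alpha_i}).$$
For $1\le i\le\ell$, say that a set $W$ *fits* $(i,j)$ if
$$\big|(W\cap B_i)\triangle(B_i-H_{i,j})\big|<2^{i-1}g.$$
For $j\ne j'$, the sets $B_i-H_{i,j}$ and $B_i-H_{i,j'}$ differ in $2^ig$ points. So no set fits both $(i,j)$ and $(i,j')$.

Call $v_0$ *bad* if $|\mathbf G[U,v_0]|>d$. For $i\ge1$, call $v_i$ *bad* if there are a path $\alpha$ of length $i$, a grammar $r\in\mathbf G[L_\alpha,v_i]$ and a $t\ge v_i$ such that $W_{r,t}$ does not fit $(i,\alpha_i)$. Badness is an r.e. property of the marker and the holes below it.

Initially $v_0=h+1$ and there is no layout. All searches at stage $s$ are cut off after $s$ steps.

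> **begin** *stage $s$*
>
> Perform the first of steps 1–3 that applies, if any.
>
> 1. If $v_0$ is found bad, raise it above $s$ and discard any layout.
> 2. If there is no layout, search for an $r_0\in\mathbf G[U,v_0]$ and $n_1g$ elements of $W_{r_0}\cap[v_0,\infty)$. If they are found, let these elements form $B_1$, and complete a layout with $v_1,B_2,\dots,v_\ell$ above $s$.
> 3. If some $v_i$ with $i\ge1$ is found bad, take the least such $i$. Keep $B_i$ and everything before it, and choose $v_i,B_{i+1},\dots,v_\ell$ anew above $s$.
>
> If there is now a layout, each $e_{i,j}$ enumerates $(U\cap[0,s))-H_{i,j}$. If not, the programs of level $1$ do nothing and all others enumerate $U\cap[0,s)$.
>
> **end**

No program has ever enumerated a point of its current hole. For levels above $1$, this is because holes are placed above the current stage. For level $1$, it is because these programs are idle from the choice of $v_0$ until the choice of $B_1$.

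**Claim 3** *The marker $v_0$ and the layout reach final values, and no final marker is bad.*

Proof of Claim 3. Suppose infinitely many stages end with no layout. Then $W_{e_{\ell+1,1}}=U$, so $U\in\mathcal L^a_b$. By Lemma 1 no large value of $v_0$ is bad, so $v_0$ settles. By (3), $\mathbf G[U,v_0]$ contains a grammar for a finite variant of $U$. Hence step 2 eventually creates a layout that is never discarded, a contradiction. So $v_0$ and $B_1$ settle.

Suppose $1\le i\le\ell$, and that $v_0,\dots,v_{i-1}$ and $B_1,\dots,B_i$ have settled. Then $W_{e_{i,j}}=U-H_{i,j}$ for each $j$. For a path $\alpha$ of length $i$, the language $L_\alpha$ differs from $W_{e_{i,\alpha_i}}$ in $(2^{i-1}-1)g$ points. It therefore lies in $\mathcal L^a_b$, and stays there after the deletion of up to
$$m=a-(2^{i-1}-1)g$$
points other than $h$. By Lemma 4, every $r\in\mathbf G(L_\alpha)$ satisfies
$$|W_r\triangle L_\alpha|\le c-m=2^{i-1}g-1.$$
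Thus $W_r$ fits $(i,\alpha_i)$, and so does $W_{r,t}$ for all large $t$. Only finitely many $\alpha$ and $r$ are involved, so by Lemma 1 no large value of $v_i$ is bad. Hence $v_i$ settles, and the holes of level $i+1$ settle with it.

Finally, a bad final marker would eventually be found bad and moved. □ (Claim 3)

From now on use the final values, so that $W_{e_{i,j}}=U-H_{i,j}$ for all $i,j$. For each path $\alpha$ of length $\ell$, put
$$M_{\alpha,0}=L_\alpha,\qquad M_{\alpha,j}=L_\alpha-H_{\ell+1,j}\quad(1\le j\le n_{\ell+1}).$$
All these languages lie in $\mathcal L^a_b$. For $j=0$ this was shown above. For $j\ge1$, the language $M_{\alpha,j}$ is infinite, has minimum $h$, and differs from $W_{e_{\ell+1,j}}$ in $(2^\ell-1)g\le a$ points.

Choose $r_{\alpha,j}\in\mathbf G(M_{\alpha,j})$. Holes of level greater than $i$ lie in $[v_i,\infty)$. So (3) gives
$$r_{\alpha,j}\in\mathbf G[U,v_0]\quad\text{and}\quad r_{\alpha,j}\in\mathbf G[L_{(\alpha_1,\dots,\alpha_i)},v_i]\quad(1\le i\le\ell).$$
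As no marker is bad, $W_{r_{\alpha,j}}$ fits $(i,\alpha_i)$ for $1\le i\le\ell$. Therefore $r_{\alpha,j}$ determines $\alpha$. It also determines $j$, since languages with different $j$ differ infinitely.

This gives $n_1\cdots n_\ell(n_{\ell+1}+1)$ distinct members of $\mathbf G[U,v_0]$. The grammar $r_0$ used to choose the final $B_1$ is one more. Indeed, $W_{r_0}\supseteq B_1$, so $W_{r_0}$ fits no $(1,j)$. Since $v_0$ is not bad, $|\mathbf G[U,v_0]|\le d$, and the proposition follows. □

Proof of Theorem 1. Part 1 follows from Theorem 4. For part 2, let $n=\lfloor(b+1)/(k+1)\rfloor$. By (2), Proposition 1 applies with $\ell=k$, with $n_1=\dots=n_k=n$, and with $n_{k+1}=b-kn\ge\max(1,n-1)$. It shows that $\mathcal L^a_b\in\mathbf{LocIns}^c_d$ implies $d>n^{k+1}$. □

Proof of Theorem 2. If $c\ge2a$, then $k=0$ and $K=1$, so Theorem 4 gives both inclusions. If $c<a$, both fail by Fact 4. If $a\le c<2a$, then $c-a+1\le a$. Proposition 1 with $\ell=1$, $n_1=1$ and $n_2=b-1$ then shows that $\mathcal L^a_b\in\mathbf{TxtFex}^a_b-\mathbf{LocIns}^c_b$. □

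Proof of Theorem 3. The second assertion follows from Theorem 5. For the first we use Beros's device [Ber13] of letting the parity of the least missing number select a grammar.

Let $\mathcal K$ consist of the infinite r.e. sets $L$ that, with $h=\min L=\langle e_0,e_1\rangle$, satisfy one of the following.

- $L=[h,\infty)$ and $W_{e_0}=^*W_{e_1}=^*L$.
- The least number above $h$ missing from $L$ has parity $i$, and $W_{e_i}=^*L$.

On content $A\neq\emptyset$, decode $\min A$ and output $e_i$, where $i$ is the parity of the least number above $\min A$ missing from $A$. This shows $\mathcal K\in\mathbf{TxtFex}^*_2$.

Suppose $\mathbf G$ witnesses $\mathcal K\in\mathbf{Ins}^*_*$. By the double recursion theorem define $e_0,e_1$ as follows, with $h=\langle e_0,e_1\rangle$ and $U=[h,\infty)$. Keep a marker $v>h$. At stage $s$, if $s$ steps of search reveal that $\mathbf G[U,v]\not\subseteq[0,v]$, raise $v$ above $s$. Then let $e_i$ enumerate
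$$(U\cap[0,s))-\{x\ge v\mid x\equiv i\pmod 2\}.$$

If $v$ moved infinitely often, both programs would enumerate $U$, so $U\in\mathcal K$. By Lemma 1 we would then have $\mathbf G[U,v]\subseteq\mathbf G(U)\subseteq[0,v]$ for all large $v$, a contradiction.

So $v$ settles, $W_{e_i}=U-\{x\ge v\mid x\equiv i\pmod2\}$, and $\mathbf G[U,v]$ is finite. Hence $\mathbf G$ converges on a text for $U$ that starts with $v$ pauses. Being $*$-ary order independent, $\mathbf G$ is order independent on $U$.

Fix $i\in\{0,1\}$ and a number $y\ge v$ of parity $i$. For $j\in\mathbf N$ let
$$L_j=U-\{y+2j,\ y+2j+2,\ y+2j+4,\dots\}.$$
Each $L_j$ is a finite variant of $W_{e_i}$ and lies in $\mathcal K$. These languages increase, one point at a time, to $U$. By Lemma 1 choose increasing $v_j$ with $\mathbf G[L_j,v_j]\subseteq\mathbf G(L_j)$. Lemma 2 then gives $\mathbf G(U)\subseteq\bigcup_j\mathbf G(L_j)$.

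Thus every $r\in\mathbf G(U)$ satisfies $W_r=^*W_{e_i}$. This holds for both values of $i$, although $W_{e_0}\ne^*W_{e_1}$ and $\mathbf G(U)\ne\emptyset$. This contradiction shows $\mathcal K\notin\mathbf{Ins}^*_*$. □

## 7 Concluding Remarks

Case showed that additional anomalies and additional final grammars cannot substitute for one another in unrestricted learning [Cas99, Corollary 4]. For finite bounds, either one can pay for insensitivity. Theorem 1 gives the rate of exchange up to a factor depending only on $a$ and $c$. We have not optimized that factor. The exact number of grammars remains undetermined for $b\ge2$ and $a\le c<2a$.

Like Case's definition, our lower bounds require order independence over all texts. The texts obtained from Lemma 2 need not be recursive. It would be interesting to know whether the same prices apply when the final grammars must agree only on recursive texts.

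Finally, Theorem 4 uses padding and so gives no control over the size of the final grammars. It does not address Case's question about combining these insensitivities with nearly minimal size.
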